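# A SHORT PROOF OF STRONG CONVERGENCE FOR A GENERAL ITERATIVE METHOD WITH W-MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of Yazdi's strong convergence theorem for the general iterative method in a real Hilbert space. The method is built from a weak contraction, a strongly positive bounded linear operator, and the $W$-mappings of a sequence of nonexpansive mappings with a common fixed point. Its step sizes tend to zero and have a divergent sum, and its relaxation parameters stay away from one. We show that, for each $\varepsilon>0$, all sufficiently late steps shrink every ball of radius at least $\varepsilon$ centred at the solution. This one statement yields the convergence of both the explicit and the implicit scheme.

**KEYWORDS:** Nonexpansive mapping; $W$-mapping; Weak contraction; Variational inequality; Strong convergence.

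**AMS Subject Classification:** 47H09, 47H10, 47J25

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $A$ is a bounded linear operator on $H$ which is strongly positive with coefficient $\overline\gamma>0$, meaning that $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ on $H$. We do not require $A$ to be self-adjoint. The mappings $T_1,T_2,\ldots:H\to H$ are nonexpansive, and their set $F$ of common fixed points is nonempty. Given $f:H\to H$ and $\gamma>0$, one wants to approximate a point $p\in F$ such that

$$\langle (A-\gamma f)p,\;p-z\rangle\le0\quad\text{for all }z\in F.\tag{1.1}$$

In 2006, Marino and Xu [7] treated this problem for one nonexpansive mapping and a contraction $f$. In 2008, Yao, Liou and Chen [14] passed to countable families by means of the $W$-mappings $W_n$ of [9], recalled in (2.1) below, and the scheme

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)W_nx_n,\qquad n\ge1.\tag{1.2}$$

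In 2017, Yazdi [15, Theorem 2.4] proved that (1.2) converges strongly to the unique solution of (1.1) when $f$ is only a weak contraction. There $0<\gamma\le\overline\gamma$, $\|A\|\le1$, the weights of $W_n$ lie in $(0,b]$ with $b<1$, and $\alpha_n,\beta_n\in(0,1)$ satisfy

(I) $\alpha_n\to0$;

(II) $\sum_n\alpha_n=\infty$;

(III) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

This is the theorem we reprove. The other articles in the journal issue containing [15] are independent of it and are not considered here.

The proof in [15] first treats constant $f$, using the limit mapping $W=\lim_nW_n$, Suzuki's lemma on sequences [11] and a lemma on recursive inequalities. It then compares (1.2) with an auxiliary iteration through a second such lemma.

A more direct route is known for contractions and $A=I$. See the abstract theorem of Aoyama and Kohsaka [2] and the recent self-contained treatment of $W$-mappings by Sulaver [10, Theorem 4.3]. The argument of [10] needs no limit mapping. It bounds the orbit, studies its weak cluster points, derives a recurrence for the squared error, and solves that recurrence by a division into two cases in the manner of Maingé [6]. More general $f$ and $A$ can then be reached by comparison arguments such as those of Suzuki [12] and of Aoyama and Kimura [1].

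In this paper, we replace the analysis of the orbit by a statement about a single step, Proposition 2.3. Its proof rests on one inequality, (2.5), and handles $f$ and $A$ directly. No preliminary bound on the orbit, recurrence lemma, monotone/non-monotone case division or auxiliary iteration is needed. We use only the Banach contraction principle, weak sequential compactness of balls, the convexity and closedness of $F$, and the basic properties of the metric projection $P_F$.

The auxiliary lemmas below are essentially known, and we credit and prove each of them. We also claim no priority for the general idea of forcing a decrease outside a small neighbourhood of the solution. We recall related reasoning in Yamada and Ogura [13] and Hirstoaga [3].

We begin with two preliminaries. First,

$$\|I-tA\|\le1-t\overline\gamma+\tfrac12t^2\|A\|^2\qquad(0<t\le1/\overline\gamma).\tag{1.3}$$

Indeed, for $u=-t\overline\gamma+\frac12t^2\|A\|^2\ge-1$ we have $\|x-tAx\|^2\le(1+2u)\|x\|^2\le(1+u)^2\|x\|^2$.

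Second, we call $f:H\to H$ a *weak contraction* if

$$\|f(x)-f(y)\|\le\|x-y\|-\Psi(\|x-y\|)\qquad(x,y\in H)$$

for some nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. In [15], $\Psi$ is in addition continuous and unbounded. Part (i) of the next lemma is due to Rhoades [8], and part (ii) is a form of an observation of Suzuki [12, Proposition 2].

**Lemma 1.1.** *Let $f:H\to H$ be a weak contraction.*

*(i) The mapping $f$ has exactly one fixed point.*

*(ii) For every $\varepsilon>0$ there is $\kappa\in(0,\frac16]$ such that $\|f(x)-f(y)\|\le(1-3\kappa)r$ whenever $r\ge\varepsilon$ and $\|x-y\|\le r$.*

*Proof.* (i) Let $u_k=f^k(0)$ and $d_k=\|u_k-u_{k+1}\|$. Since $\Psi(d_k)\le d_k-d_{k+1}$, we have $\Psi(d_k)\to0$, so $d_k\to0$. The inequality
$$\Psi(\|x-y\|)\le\|x-f(x)\|+\|y-f(y)\|$$
now shows that $\{u_k\}$ is Cauchy, and also that there is at most one fixed point. The limit of $\{u_k\}$ is a fixed point.

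(ii) Put $3\kappa=\min\{\frac12,\Psi(\varepsilon/2)/\varepsilon\}$. If $\|x-y\|\le\varepsilon/2$, then $\|f(x)-f(y)\|\le r/2\le(1-3\kappa)r$. Otherwise, cut the segment $[x,y]$ into equal pieces of length $\ell\in[\varepsilon/2,\varepsilon]$. The images of the endpoints of each piece are at distance at most $\ell-\Psi(\varepsilon/2)\le(1-3\kappa)\ell$. Now sum over the pieces. □

## 2. MAIN RESULTS

Fix weights $\lambda_k\in(0,1)$, $k\ge1$. The $W$-mappings are defined by

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{2.1}$$

Each $U_{n,k}$ is nonexpansive and fixes every point of $F$. We need only one further property. Its proof combines inequality (2.2), which appears in the proof of [10, Theorem 3.1], with the classical demiclosedness computation.

**Lemma 2.1.** *Let $p\in F$, and let $n\to\infty$ through an infinite set of indices. If $y_n\rightharpoonup z$ and $\|y_n-p\|-\|W_ny_n-p\|\to0$, then $W_ny_n-y_n\to0$ and $z\in F$.*

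*Proof.* Put
$$D_{n,k}=\|y_n-p\|^2-\|U_{n,k}y_n-p\|^2\ge0,\qquad h_{n,k}=T_kU_{n,k+1}y_n-y_n,$$
so that $U_{n,k}y_n-y_n=\lambda_kh_{n,k}$. Apply the identity
$$\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)\|a-b\|^2$$
with $\lambda=\lambda_k$, $a=T_kU_{n,k+1}y_n-p$ and $b=y_n-p$. Since $\|a\|\le\|U_{n,k+1}y_n-p\|$, we obtain

$$D_{n,k}\ge\lambda_kD_{n,k+1}+\lambda_k(1-\lambda_k)\|h_{n,k}\|^2\qquad(k\le n).\tag{2.2}$$

The sequence $\{y_n\}$ is bounded, so $D_{n,1}\to0$. By induction on $k$, (2.2) gives $D_{n,k}\to0$ and $h_{n,k}\to0$ for each fixed $k$. In particular, $W_ny_n-y_n\to0$. Moreover,
$$\|y_n-T_kz\|\le\|h_{n,k}\|+\|U_{n,k+1}y_n-z\|\le\|y_n-z\|+o(1).$$
Since $y_n\rightharpoonup z$, it follows that
$$\|z-T_kz\|^2=\lim_n\big(\|y_n-T_kz\|^2-\|y_n-z\|^2\big)\le0.$$
Hence $z\in F$. □

From now on, **$f$ is a weak contraction and $0<\gamma\le\overline\gamma$**. Dividing $A$ by $\gamma$ and multiplying the step sizes by $\gamma$ turns our problem and schemes into the same ones with $\gamma=1$. In the proofs of Lemma 2.2 and Proposition 2.3 we therefore assume that $\gamma=1$ and $\langle Ax,x\rangle\ge\|x\|^2$, and use (1.3) with coefficient $1$.

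The next lemma identifies the limit by the projection argument of Lions and Stampacchia [5].

**Lemma 2.2.** *The variational inequality (1.1) has exactly one solution $p\in F$.*

*Proof.* By (1.3), choose $t>0$ with $\|I-tA\|<1$. For $y\in H$, let $Jy$ be the fixed point of the contraction $q\mapsto P_F((I-tA)q+ty)$. Equivalently, $Jy$ is the unique $q\in F$ with $\langle Aq-y,q-z\rangle\le0$ for all $z\in F$. Testing the inequalities for $q=Jy$ and $q'=Jy'$ against each other gives
$$\|q-q'\|^2\le\langle A(q-q'),q-q'\rangle\le\langle y-y',q-q'\rangle .$$
Thus $J$ is nonexpansive and $J\circ f$ is a weak contraction. Its fixed points are exactly the solutions of (1.1), so Lemma 1.1(i) applies. □

We come to the central step.

**Proposition 2.3.** *Let $p$ be the solution of (1.1), let $0<t_n\to0$, and put*
$$R_nx=t_n\gamma f(x)+(I-t_nA)W_nx .$$
*For every $\varepsilon>0$ there are $\kappa>0$ and $N$ such that*

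$$\|R_nx-p\|\le(1-\kappa t_n)\max\{\|x-p\|,\varepsilon\}\qquad\text{for all }x\in H,\ n\ge N.\tag{2.3}$$

*Proof.* Take $\kappa$ from Lemma 1.1(ii) and put $g=f(p)-Ap$. Then (1.1) reads

$$\langle g,z-p\rangle\le0\quad\text{for all }z\in F.\tag{2.4}$$

Suppose that (2.3) fails at a point $y_n$ for each $n$ in an infinite set. We consider only these $n$. After discarding finitely many, we have $t_n\le\frac12$ and, by (1.3), $\|I-t_nA\|\le1-t_n+\kappa t_n$. Write
$$r_n=\max\{\|y_n-p\|,\varepsilon\},\qquad s_n=\|W_ny_n-p\|\le r_n,\qquad v_n=R_ny_n-p.$$
By assumption $\|v_n\|>(1-\kappa t_n)r_n\ge\varepsilon/2$. Take the inner product of
$$v_n=(I-t_nA)(W_ny_n-p)+t_n\big(f(y_n)-f(p)\big)+t_ng$$
with the unit vector $e_n=v_n/\|v_n\|$. This gives
$$\begin{aligned}(1-\kappa t_n)r_n<\|v_n\|&\le(1-t_n+\kappa t_n)s_n+t_n(1-3\kappa)r_n+t_n\langle g,e_n\rangle\\&\le(1-2\kappa t_n)r_n-\tfrac12(r_n-s_n)+t_n\langle g,e_n\rangle .\end{aligned}$$
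Therefore

$$\kappa r_n+\frac{r_n-s_n}{2t_n}<\langle g,e_n\rangle\le\|g\|.\tag{2.5}$$

Both terms on the left are nonnegative, so (2.5) shows at once that
$$\{y_n\}\text{ is bounded},\qquad 0\le\|y_n-p\|-s_n\le2t_n\|g\|\to0,\qquad\langle g,v_n\rangle\ge\tfrac12\kappa\varepsilon^2 .$$
Pass to a subsequence with $y_n\rightharpoonup z$. By Lemma 2.1, $z\in F$ and $W_ny_n\rightharpoonup z$. Since
$$R_ny_n-W_ny_n=t_n\big(f(y_n)-AW_ny_n\big)\to0,$$
we get $v_n\rightharpoonup z-p$. Hence $\langle g,z-p\rangle\ge\frac12\kappa\varepsilon^2>0$, contrary to (2.4). □

We apply the proposition first to the implicit scheme and then to the explicit one.

**Theorem 2.4.** *Let $A$, $\{T_k\}$ and $\{W_n\}$ be as above, let $f$ be a weak contraction, and let $0<\gamma\le\overline\gamma$ and $0<t_n\to0$. Every sequence $\{z_n\}$ that satisfies*
$$z_n=t_n\gamma f(z_n)+(I-t_nA)W_nz_n$$
*for all large $n$ converges strongly to the unique solution $p$ of (1.1). If $\gamma<\overline\gamma$ or $f$ is constant, this equation has exactly one solution for each large $n$.*

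*Proof.* Let $\varepsilon>0$. For large $n$ we have $z_n=R_nz_n$, so (2.3) gives $\|z_n-p\|<\max\{\|z_n-p\|,\varepsilon\}$. This means that $\|z_n-p\|<\varepsilon$. In the two cases of the last assertion, (1.3) shows that $R_n$ is a contraction for large $n$. □

**Theorem 2.5.** *Let $H$ be a real Hilbert space, and let $T_1,T_2,\ldots:H\to H$ be nonexpansive with a nonempty set $F$ of common fixed points. Let $W_n$ be given by (2.1) with $\lambda_k\in(0,1)$. Let $A$ be a strongly positive bounded linear operator with coefficient $\overline\gamma$, let $0<\gamma\le\overline\gamma$, and let $f:H\to H$ be a weak contraction. Suppose that $\alpha_n>0$ and $\beta_n\in[0,1)$ satisfy*
$$\frac{\alpha_n}{1-\beta_n}\to0,\qquad\sum_n\alpha_n=\infty .$$
*Then, for every $x_1\in H$, the sequence (1.2) converges strongly to the unique solution $p\in F$ of (1.1).*

*Proof.* With $t_n=\alpha_n/(1-\beta_n)$, the scheme (1.2) is
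$$x_{n+1}=\beta_nx_n+(1-\beta_n)R_nx_n .$$
Let $\varepsilon>0$, take $\kappa$ and $N$ from Proposition 2.3, and put $\rho_n=\max\{\|x_n-p\|,\varepsilon\}$. For $n\ge N$,
$$\|x_{n+1}-p\|\le\beta_n\rho_n+(1-\beta_n)(1-\kappa t_n)\rho_n=(1-\kappa\alpha_n)\rho_n\le\rho_n-\kappa\varepsilon\alpha_n .$$
So, as long as $\|x_n-p\|>\varepsilon$, each step reduces the distance to $p$ by at least $\kappa\varepsilon\alpha_n$. This cannot go on forever, because $\sum_n\alpha_n=\infty$. Once $\|x_n-p\|\le\varepsilon$ for some $n\ge N$, the same inequality keeps every later iterate within $\varepsilon$ of $p$. Hence $x_n\to p$. □

**Remark 2.6.** Conditions (I) and (III) imply $\alpha_n/(1-\beta_n)\to0$, so Theorem 2.5 contains [15, Theorem 2.4] in full, including the endpoint $\gamma=\overline\gamma$. Theorem 2.4 gives the convergence asserted in [15, Theorem 2.2]. Taking $f$ constant, with $\Psi(s)=s$, gives that of [15, Theorems 2.1 and 2.3].

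**Remark 2.7.** The proof does not use the assumptions $\|A\|\le1$, $\liminf_n\beta_n>0$ and $\sup_k\lambda_k<1$ of [15], nor the continuity or unboundedness of $\Psi$. Some of these relaxations were already known for related schemes. Iemoto and Takahashi [4] need no term $\beta_nx_n$ in the hybrid steepest descent method, and Sulaver [10] allows arbitrary weights in $(0,1)$ when $f$ is a contraction and $A=I$.

## References

1. K. Aoyama, Y. Kimura, A note on the hybrid steepest descent methods, arXiv:1101.0881.
2. K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. **2014** (2014), Article 17.
3. S.A. Hirstoaga, Iterative selection methods for common fixed point problems, J. Math. Anal. Appl. **324** (2006) 1020-1035.
4. S. Iemoto, W. Takahashi, Strong convergence theorems by a hybrid steepest descent method for countable nonexpansive mappings in Hilbert spaces, Sci. Math. Jpn. **69** (2009) 227-240.
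5. J.-L. Lions, G. Stampacchia, Variational inequalities, Comm. Pure Appl. Math. **20** (1967) 493-519.
6. P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. **16** (2008) 899-912.
7. G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. **318** (2006) 43-52.
8. B.E. Rhoades, Some theorems on weakly contractive maps, Nonlinear Anal. **47** (2001) 2683-2693.
9. K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. **5** (2001) 387-404.
10. E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.
11. T. Suzuki, Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals, J. Math. Anal. Appl. **305** (2005) 227-239.
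12. T. Suzuki, Moudafi's viscosity approximations with Meir-Keeler contractions, J. Math. Anal. Appl. **325** (2007) 342-352.
13. I. Yamada, N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, Numer. Funct. Anal. Optim. **25** (2004) 619-655.
14. Y. Yao, Y.C. Liou, R. Chen, A general iterative method for an infinite family of nonexpansive mappings, Nonlinear Anal. **69** (2008) 1644-1654.
15. M. Yazdi, General iterative methods for a family of nonexpansive mappings, J. Nonlinear Anal. Optim. **8**(1) (2017) 21-31.
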